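\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{The price of ignoring time order in random design regression with long memory errors and predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonparametric regression in which the predictors and the errors are mutually independent Gaussian long memory sequences, with memory exponents $\alpha_X$ and $\alpha$ and spectral densities of power order. Suppose that the time of each observation is known only up to a block of length $\ell$. We prove that the minimax squared risk for an $s$-H\"older function on $[0,1]^d$, up to an additive constant, is of order
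$$
n^{-2s/(2s+d)}+n^{-1}\ell^{\,1-\alpha-\alpha_X}.
$$
The case $\ell=n$ covers every method that ignores the order of the data. All such methods lose a power of $n$ exactly when $\alpha+\alpha_X<2s/(2s+d)$. The main step is to find the order of the Fisher information: if $\alpha+\alpha_X<1$, an unordered sample carries information of order $n^{\alpha+\alpha_X}$ about a slope, whereas the ordered sample carries information of order $n$. The upper bound on the risk needs only a spectral bound on the errors, and not their normality.
\end{abstract}

\section{Introduction}
Suppose that we observe
$$
Y_i=m(X_i)+\ve_i,\qquad i=1,\ldots,n,
$$
where the predictors are independent of the errors. Both sequences are long range dependent (LRD), with correlations of order $k^{-\alpha_X}$ and $k^{-\alpha}$, respectively. The level of $m$ is confounded with the average error and can be estimated only slowly. For i.i.d.\ predictors this is the whole effect of long memory: the {\it shape} of $m$, that is, $m$ up to an additive constant, can be estimated at the i.i.d.\ rate; see \cite{Efr}, \cite{Yang} and \cite{KR}. Kulik and Lorek \cite{KL} proved this for the Nadaraya--Watson estimator, and found that their method loses this property when the predictors are LRD as well. Other methods have trouble in the same situation. The least squares slope is not $\sqrt n$-consistent if $\alpha+\alpha_X<1$ (see \cite{RH}, \cite{GK}), and a recent penalized procedure is reported to reach its limits when both memories are strong \cite{CDM}. These findings concern particular estimators. They leave open whether a better smoother, loss function or bandwidth selector would help.\\

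Kernel estimators, splines, $M$-estimators, rank methods and random forests have one feature in common with ordinary cross-validation. They use the scatter plot of the data, but not the order in which its points arrived. We show that, for Gaussian predictors and errors, this feature is itself an obstruction, and we determine how much of the order is needed to remove it. To this end we divide time into blocks of length $\ell$ and tell the statistician only which block each pair $(X_i,Y_i)$ belongs to. Thus $\ell=1$ gives the time series and $\ell=n$ gives the scatter plot.\\

In Section \ref{sec:info} we find the order of the Fisher information in such data. For a slope it is $n\ell^{\alpha+\alpha_X-1}$, provided that $\alpha+\alpha_X<1$. The explanation is as follows. The slow components of the predictors and of the errors have a chance correlation, which tilts the scatter plot of a block by an amount of order $\ell^{-(\alpha+\alpha_X)/2}$. The theorem says that no function of the scatter plots can separate this tilt from a true slope to a better order of accuracy, even if the laws of both sequences are known.

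Section \ref{sec:mse} gives the consequence for the mean square error. For $s$-H\"older functions of $d$ predictors, the minimax risk for the shape is of order
\begin{equation}\label{eq:rate}
r_{n,\ell}:=n^{-2s/(2s+d)}+\frac{\ell^{\,1-\alpha-\alpha_X}}{n}.
\end{equation}
For instance, let $d=1$, $s=2$ and $\alpha=\alpha_X=1/5$. Then no method based on the scatter plot does better than $n^{-2/5}$, and the i.i.d.\ rate $n^{-4/5}$ is attainable if and only if $\ell=O(n^{1/3})$. The upper bound is obtained by comparing observations within blocks. That idea has parametric precedents: blocking under LRD errors was studied by K\"unsch, Beran and Hampel \cite{KBH}, and Robinson and Hidalgo \cite{RH} restored $\sqrt n$-consistency in linear regression by suppressing low frequencies. The main contribution is the lower bound. We know of no earlier result which separates all permutation invariant procedures from the optimal rate in this model. In Section \ref{sec:choice} we deduce a limit on what any criterion of this kind, cross-validation included, can detect.\\

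The difficulty is that the likelihood of an unordered sample is a sum of $n!$ terms. Related problems were studied by de Bernardini, Gallesco and Popov \cite{BGP} for Markov chains, and by Han and Niles-Weed \cite{HNW} and Liang and Han \cite{LH} for independent variables with different laws. These papers bound the distance between an unordered sample and an i.i.d.\ one. We need to compare two nearby unordered laws, in a form that can be summed over many blocks. Proposition \ref{prop:perm} provides such an inequality. Its proof combines a bound for permanents from \cite{HNW} with an argument from complex analysis.\\

Assumptions and results are stated in Section \ref{sec:results}. Section \ref{sec:examples} applies them to several time series models, and Section \ref{sec:proofs} contains the proofs.

\section{Results}\label{sec:results}
\subsection{Assumptions and estimators}\label{sec:assumptions}
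Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $\ell$, and $\asymp$ means that the ratio of the two sides lies between such constants. Our condition on the predictors is
\begin{itemize}
\item[(P)] The coordinates of $X_i=(X_{i,1},\ldots,X_{i,d})$ form $d$ independent, centered, stationary Gaussian sequences with unit variance. For some $\alpha_j\in(0,1)$, the correlation function and the spectral density of the $j$th sequence satisfy
\begin{equation}\label{eq:lrd}
|\rho_j(k)|\le Ck^{-\alpha_j}\quad(k\ge1),\qquad f_j(\lambda)\ge c|\lambda|^{\alpha_j-1}\quad(|\lambda|\le\pi).
\end{equation}
\end{itemize}
We put $\alpha_X=\min_{1\le j\le d}\alpha_j$. For the errors we use one of two conditions, in which $\alpha\in(0,1)$.
\begin{itemize}
\item[(E1)] The errors are centered, weakly stationary and independent of the predictors. They have a spectral density $f_0(\lambda)\le C|\lambda|^{\alpha-1}$.
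\item[(E2)] In addition to (E1), the errors are Gaussian with unit variance, and satisfy (\ref{eq:lrd}) with $j=0$ and $\alpha_0=\alpha$.
\end{itemize}

Let $n\ge2$, let $\ell$ divide $n$, and split $\{1,\ldots,n\}$ into consecutive blocks $B$ of length $\ell$. A possibly randomized procedure is called {\it $\ell$-blind} if its distribution given the data does not change when the pairs $(X_i,Y_i)$ are permuted within blocks. It may depend on the laws of the predictors and errors. We write $\cM_B$ for the $\sigma$-field generated by the unordered pairs of block $B$, and $\cM=\bigvee_B\cM_B$.

Let $Q=[0,1]^d$ and $s,M>0$. The class $\mathcal H(s,M)$ consists of the measurable functions on $\R^d$ whose restriction to $Q$ has H\"older norm of order $s$ at most $M$. An error in the shape is measured by
$$
\|g\|_*^2=\min_{b\in\R}\int_Q(g(x)-b)^2\,dx.
$$

To define the estimator, divide $Q$ into $k^d$ equal cubes, where $k=\lceil n^{1/(2s+d)}\rceil$. Let $\cS$ be the space of functions $g$ that vanish outside $Q$, are polynomials of degree at most $\lfloor s\rfloor$ on each cube, and satisfy $\E g(X_1)=0$. We equip $\cS$ with the norm $\|g\|^2=\E g^2(X_1)$. For $\ell\ge2$ and $y\in\R^n$ let
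$$
|y|_n^2=\frac1{n\ell}\sum_B\ \sum_{i,i'\in B,\ i<i'}1_Q(X_i)1_Q(X_{i'})(y_i-y_{i'})^2 .
$$
Let $\hat g$ be the minimizer of $|Y-g(X)|_n$ over $\cS$ which has the smallest norm, and let $\hat m_\ell$ be its projection onto the ball $\{g\in\cS:\|g\|\le n\}$. This estimator is $\ell$-blind and does not use the memory exponents. For $\ell=1$ we set $\hat m_1=\hat m_2$, dropping the last observation if $n$ is odd.

\subsection{Fisher information}\label{sec:info}
For $q\in\mathbb N_0^d\setminus\{0\}$ let $H_q(x)=\prod_jH_{q_j}(x_j)$ be the product of monic Hermite polynomials. Under (E2), consider the submodel $m=m_0+\theta H_q$, $\theta\in\R$. If $\Sigma_0$ is the covariance matrix of the errors, the score of the ordered sample is
$$
S=(H_q(X_1),\ldots,H_q(X_n))\,\Sigma_0^{-1}\ve .
$$
The Fisher information available to $\ell$-blind procedures is
$$
I_{n,\ell}(q)=\E\big[\E(S\mid\cM)^2\big].
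$$
It depends neither on $\theta$ nor on $m_0$, because $\cM_B$ is also generated by the unordered pairs $(X_i,\ve_i)$, $i\in B$.

\begin{thm}\label{thm:info}
Assume {\rm (P)} and {\rm (E2)}. Fix $q\neq0$ and let $\gamma=\alpha+\sum_{j=1}^dq_j\alpha_j$. Then, uniformly in $n$ and $\ell$,
$$
I_{n,\ell}(q)\asymp
\begin{cases}
n\,\ell^{\gamma-1}&\text{if }\gamma<1,\\
n&\text{if }\gamma>1.
\end{cases}
$$
\end{thm}

\begin{rem}
Let $d=1$ and $\ell=n$. The scatter plot carries information of order $n^{\alpha+\alpha_X}$ about the linear coefficient, $n^{\alpha+2\alpha_X}$ about the quadratic one, and so on, as long as the exponent is below $1$. The ordered sample carries information of order $n$ about each of them. For fixed $q$, a power of $n$ is therefore lost in only finitely many cases. The theorem does not cover $\gamma=1$, where the proof gives $cn/\log(2\ell)\le I_{n,\ell}(q)\le Cn$.
\end{rem}

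The proof uses a general inequality. Let $Z_1,\ldots,Z_n$, $n\ge2$, be independent, with positive densities $p_1,\ldots,p_n$. Let $T$ be an independent uniform index, and let $1-\delta$ be the maximal correlation between $T$ and $Z_T$. Put
$$
D=\int\frac{\sum_ip_i^2}{\sum_ip_i}\ \ge\ 1 .
$$

\begin{prop}\label{prop:perm}
Assume that $\delta>0$, and let $\mathcal Z$ be the $\sigma$-field generated by the unordered sample. There is a universal constant $C$ such that, for all bounded functions $\psi_i$ with $\E\psi_i(Z_i)=0$,
$$
\E\bigg[\E\Big(\sum_{i=1}^n\psi_i(Z_i)\,\Big|\,\mathcal Z\Big)^2\bigg]\le C\Big(\frac{D\log n}{\delta}\Big)^2\bigg\{\max_i\|\psi_i\|_\infty^2+\int\frac{(\sum_i\psi_ip_i)^2}{\sum_ip_i}\bigg\}.
$$
\end{prop}

\begin{rem}
The left side is the Fisher information of the unordered sample when $p_i$ is perturbed to $p_i(1+\theta\psi_i)$. The integral is the information of an i.i.d.\ sample from the average density. If the perturbations cancel on average and $D/\delta$ is bounded, the information is $O(\log^2n)$, although that of the ordered sample may be of order $n$.
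\end{rem}

\subsection{Mean square error}\label{sec:mse}
Recall the rate $r_{n,\ell}$ from (\ref{eq:rate}).

\begin{thm}\label{thm:mse}
Assume {\rm (P)} and fix $s,M>0$. The following hold for all large $n$ and all divisors $\ell$ of $n$.
\begin{itemize}
\item[{\rm (a)}] Under {\rm (E1)},
$$
\sup_{m\in\mathcal H(s,M)}\E\|\hat m_\ell-m\|_*^2\le Cr_{n,\ell}.
$$
\item[{\rm (b)}] Under {\rm (E2)}, every $\ell$-blind estimator $\hat m$ satisfies
$$
\sup_{m\in\mathcal H(s,M)}\E\|\hat m-m\|_*^2\ge cr_{n,\ell}.
$$
\end{itemize}
\end{thm}

\begin{rem}
Under (P) and (E2), the minimax rate over all estimators is the i.i.d.\ rate, however strong the two memories are. Over estimators that ignore the order it is $n^{-2s/(2s+d)}+n^{-(\alpha+\alpha_X)}$. These two rates differ if and only if $\alpha+\alpha_X<2s/(2s+d)$. In that case the i.i.d.\ rate is attainable if and only if
$$
\ell=O\big(n^{d/\{(2s+d)(1-\alpha-\alpha_X)\}}\big).
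$$
\end{rem}

\begin{rem}
The second term of $r_{n,\ell}$ never exceeds $n^{-\alpha}$, the order of the variance of the average error. It is therefore hidden when $m$ itself is estimated, which is consistent with the observation in \cite{KL} that the memory of the predictors does not affect that risk. The shape estimator of \cite{KL} has a term of order $n^{-\alpha_X}$ in its risk, caused by estimating the centering constant $\E m(X_1)$. Since $\|\cdot\|_*$ disregards constants, part (b) applies to every choice of centering.
\end{rem}

\subsection{Empirical model choice}\label{sec:choice}
Leave-one-out cross-validation, cross-validation with random folds and the i.i.d.\ bootstrap are $n$-blind. Hence Theorem \ref{thm:mse}(b) applies to a kernel estimator tuned by any of them. The obstruction is already present when there are only two candidates. Choose $j\ge1$ with $\alpha_j=\alpha_X$, and let
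$$
m_\theta(x)=\theta x_j,\qquad \theta_{n,\ell}^2=\ell^{\,1-\alpha-\alpha_X}/n .
$$

\begin{prop}\label{prop:choice}
Assume {\rm (P)}, {\rm (E2)} and $\alpha+\alpha_X<1$. Every $\ell$-blind test $\chi$ satisfies
$$
|\E_{m_\theta}\chi-\E_{m_{\theta'}}\chi|\le C|\theta-\theta'|/\theta_{n,\ell}.
$$
In particular, let $\theta=c\,\theta_{n,\ell}$ with $c$ small. Then every $\ell$-blind rule for choosing between $m_\theta$ and $m_{-\theta}$ errs with probability at least $1/4$ under one of them.
\end{prop}

\begin{rem}
Under these assumptions, no criterion that ignores the order can satisfy a uniform oracle inequality for the shape with remainder $o(n^{-(\alpha+\alpha_X)})$. With i.i.d.\ data the remainder for two candidates is of order $1/n$. Likewise, no such test of the hypothesis that $m$ is constant has nontrivial asymptotic power against slopes that are $o(n^{-(\alpha+\alpha_X)/2})$.
\end{rem}

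\section{Examples}\label{sec:examples}
In all the examples the predictors satisfy (P) and are independent of the errors.

\begin{ex}[Gaussian FARIMA processes and fractional noise]\label{ex:farima}
A stationary, invertible Gaussian FARIMA process with unit variance and order of integration $(1-\alpha)/2$ satisfies (E2). So does fractional Gaussian noise with Hurst index $1-\alpha/2$. The same processes may serve as predictors. Let $d=1$ and $s=2$. Then every method that ignores the order is suboptimal exactly when the two orders of integration add up to more than $3/5$.
\end{ex}

\begin{ex}[Additional independent noise]
Add to errors satisfying (E2) an independent i.i.d.\ sequence with mean zero and finite variance. Then (E1) still holds. The lower bounds persist too, because an $\ell$-blind procedure could have added this noise itself. Thus $r_{n,\ell}$ remains the minimax rate.
\end{ex}

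\begin{ex}[Non-Gaussian FARIMA and FARIMA-GARCH processes]
Replace the FARIMA innovations in Example \ref{ex:farima} by any centered white noise with finite variance. Then (E1) holds and $\hat m_\ell$ attains the rate $r_{n,\ell}$. This is the minimax rate over the class of all such errors, since the class has a Gaussian member. We do not claim the lower bound for each member. Some distributional assumption is needed for it: if the errors take only the values $\pm1$, the scatter plot determines a slope exactly.
\end{ex}

\begin{ex}[Stochastic volatility, LARCH and antipersistent errors]
Uncorrelated errors with finite variance, and antipersistent FARIMA errors, have bounded spectral densities. They satisfy (E1) with $\alpha$ arbitrarily close to $1$. Hence $\hat m_n$ attains the i.i.d.\ rate without using the order.
\end{ex}

\section{Proofs}\label{sec:proofs}
The proof of Theorem \ref{thm:info} makes the observations conditionally independent and then moves a few slow latent variables in each block. The movement is chosen to imitate the effect of $\theta$ on the low order moments of the block. Proposition \ref{prop:perm} shows that the remaining effect is negligible once the order is removed.

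Put $Z_i=(\ve_i,X_i)\in\R^{d+1}$, with coordinates numbered $0,\ldots,d$. Let $\iota_j$ be the unit vectors and $\varphi$ the standard normal density on $\R^{d+1}$. For $a\in\mathbb N_0^{d+1}$ put $\omega(a)=\sum_ja_j\alpha_j$, and let $\alpha_*=\min_{0\le j\le d}\alpha_j$. We identify $q$ with $(0,q)$, so that $\gamma=\alpha+\omega(q)$.

We use three standard facts about a standard normal vector $\xi$ of any dimension.
\begin{itemize}
\item[(G1)] On polynomials in $\xi$ of bounded degree, the $L^r$ norms, $1\le r<\infty$, are equivalent. The $L^2$ norm of the gradient is bounded by a multiple of that of the polynomial \cite{Jan}.
\item[(G2)] A nonzero polynomial $\Pi$ of degree at most $k$ satisfies $P(|\Pi(\xi)|\le x\|\Pi(\xi)\|_2)\le Ckx^{1/k}$ \cite{CW}.
\item[(G3)] If $F$ is $\Lambda$-Lipschitz, then $\log\E e^{t(F(\xi)-\E F(\xi))}\le t^2\Lambda^2/2$ for all real $t$.
\end{itemize}

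\begin{lem}\label{lem:dec}
Assume {\rm (P)} and {\rm (E2)}. There are constants $\sigma,c_0\in(0,1)$ with the following property. For any partition of $\{1,\ldots,n\}$ into intervals $J$ of length at most $\ell$, we may write
\begin{equation}\label{eq:dec}
Z_i=u_i+\sigma e_i,\qquad u_{i,j}=u^0_{i,j}+c_0\ell^{-\alpha_j/2}\beta_{J,j}\quad(i\in J).
\end{equation}
Here all $e_{i,j}$ and $\beta_{J,j}$ are i.i.d.\ standard normal and independent of the Gaussian array $u^0$, and different coordinates $j$ are independent. Under {\rm (P)} alone the same holds for the predictors.
\end{lem}

\begin{proof}
Let $\Sigma_j$ be the covariance matrix of coordinate $j$. By (\ref{eq:lrd}), $\Sigma_j\succeq2\sigma^2{\rm Id}$ for some $\sigma>0$. It is enough to show that also $\Sigma_j\succeq2c_0^2\ell^{-\alpha_j}\sum_J1_J1_J^\top$.

Given $w\in\R^n$, let $w_J=\sum_{i\in J}w_i$ and $y=\sum_Jw_J1_J$. Extend $w$ and $y$ by zero, and denote their Fourier transforms by $\hat w$ and $\hat y$. We have
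$$
|\lambda|^{1-\alpha_j}\le C\sum_{k\ge1}k^{\alpha_j-2}|e^{{\rm i}k\lambda}-1|^2,\qquad \sum_i(y_{i+k}-y_i)^2\le4(k\wedge\ell)\sum_Jw_J^2 .
$$
By (\ref{eq:lrd}) and Parseval's identity, $\int|\hat y|^2/f_j\le C\ell^{\alpha_j}\sum_Jw_J^2$. Therefore
$$
\Big(\sum_Jw_J^2\Big)^2=(w\cdot y)^2\le C\int|\hat w|^2f_j\int\frac{|\hat y|^2}{f_j}\le C\ell^{\alpha_j}\,w^\top\Sigma_jw\,\sum_Jw_J^2,
$$
which is the required inequality.
\end{proof}

Put $\vartheta=1-\sigma^2$. The sequence $u_i$ is stationary. The covariances of its $j$th coordinate are $\tilde\rho_j(0)=\vartheta$ and $\tilde\rho_j(k)=\rho_j(k)$ for $k\neq0$. In particular,
\begin{equation}\label{eq:cov}
|\tilde\rho_j(k)|\le\min\{\vartheta,\ C(1+|k|)^{-\alpha_j}\}.
\end{equation}
Given $(u^0,\beta)$, the vectors $Z_i$ are independent with laws $P_i=N(u_i,\sigma^2{\rm Id})$. We denote their densities by $p_i$ and write $P_ig=\int gp_i$.

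\subsection{Proof of Proposition \ref{prop:perm}}
In this subsection $Z_i$ and $p_i$ are as in the proposition. By homogeneity we may assume that the expression in braces equals $1$. Let $\bar p=n^{-1}\sum_ip_i$, let $\mu$ have density $\bar p$, and put $Z=Z_T$ and $\psi=\psi_T(Z)$. Then
\begin{equation}\label{eq:psi}
|\psi|\le1,\qquad\E(\psi\mid T)=0,\qquad\E\big[\E(\psi\mid Z)^2\big]\le1/n .
\end{equation}
For complex $\tau$ define
$$
g_{i,\tau}=\frac{p_i(1+\tau\psi_i)}{\bar p},\qquad L_\tau(z_1,\ldots,z_n)=\frac1{n!}\sum_{\pi}\prod_{i=1}^ng_{i,\tau}(z_{\pi(i)}),
$$
where $\pi$ runs over all permutations. For $\tau\in[-1,1]$, $L_\tau$ is a probability density with respect to $\mu^{\otimes n}$. The quantity to be bounded is $\int(L_0')^2/L_0\,d\mu^{\otimes n}$, where the prime denotes the derivative in $\tau$.\\

{\it Step 1: a crude bound for $|\tau|\le r:=\delta/2$.} Let $\Gamma$ be the Gram matrix of the functions $g_{i,\tau}$ in $L^2(\mu)$, and let $\lambda_1\ge\ldots\ge\lambda_n$ be the eigenvalues of $\Gamma/n$. Then $\sum_k\lambda_k\le9D/4$, and
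$$
\sqrt{\lambda_1}=\sup\big|\E[a(T)b(Z)(1+\tau\psi)]\big|,
$$
the supremum being over complex functions with $\E|a(T)|^2=\E|b(Z)|^2=1$. Write $a=a_0+a_1$ and $b=b_0+b_1$, where $a_0,b_0$ are the means, and let $x,y$ be the $L^2$ norms of $a_1,b_1$. By (\ref{eq:psi}) the expectation equals
$$
a_0b_0+\E[a_1b_1]+\tau\E[a_1b_1\psi]+\tau a_0\E[b_1\psi].
$$
Its modulus is at most
$$
1-\frac{x^2+y^2}2+\Big(1-\frac\delta2\Big)xy+\frac{\delta y}{2\sqrt n}\le1-\frac{\delta y^2}4+\frac{\delta y}{2\sqrt n}\le1+\frac1{4n}.
$$
Hence $\lambda_1\le\bar\lambda:=(1+1/(4n))^2$.

We now use the complex Gaussian representation of the permanent, as in \cite{HNW}. Let $\zeta$ be a circular complex normal vector with covariance $\Gamma$. Wick's formula and the inequality between the arithmetic and geometric means give, for $0<t<1/\lambda_1$,
$$
\|L_\tau\|_2^2=\frac{{\rm per}\,\Gamma}{n!}=\frac{\E\prod_i|\zeta_i|^2}{n!}\le\frac{\E(|\zeta|^2/n)^n}{n!}\le t^{-n}\E e^{t|\zeta|^2/n}=t^{-n}\prod_k\frac1{1-t\lambda_k}.
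$$
Take $t=(1-1/n)/\bar\lambda$. Then $t^{-n}\le4\sqrt e$, and by convexity $-\log(1-t\lambda_k)\le\lambda_k\log n$. Consequently,
\begin{equation}\label{eq:crude}
\log\|L_\tau\|_1\le A:=3D\log n\qquad(|\tau|\le r).
\end{equation}

{\it Step 2: a constant bound on a smaller disc.} The function $\tau\mapsto\log\|L_\tau\|_1$ is subharmonic, and it vanishes on $[-r,r]$. On the upper half-disc, the function $\frac2\pi\arg\frac{r+\tau}{r-\tau}$ is harmonic. It equals $0$ on the diameter and $1$ on the arc, and it is at most $2|\tau|/r$. We apply the maximum principle (the two-constants theorem, see \cite{Ran}) to both half-discs. Together with (\ref{eq:crude}) it gives $\log\|L_\tau\|_1\le2A|\tau|/r$. Thus
\begin{equation}\label{eq:small}
\|L_\tau\|_1\le e\qquad\text{for }|\tau|\le r_1:=r/(2A).
\end{equation}

{\it Step 3: positivity.} We use the argument behind Glaeser's inequality \cite{Gla}. Fix $z$, and let $U(z)$ be the mean of $|L_\tau(z)|$ over the circle $|\tau|=r_1$. By Cauchy's estimate, the $k$th Taylor coefficient of $\tau\mapsto L_\tau(z)$ has modulus at most $U/r_1^k$. Hence, for real $|\tau|\le r_1/2$,
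$$
0\le L_\tau\le L_0+\tau L_0'+2U\tau^2/r_1^2 .
$$
The choice $\tau=-L_0'r_1^2/(4U)$ is admissible, and it gives $(L_0')^2/L_0\le8U/r_1^2$. By (\ref{eq:small}), $\int U\,d\mu^{\otimes n}\le e$. Since $1/r_1=12D\log n/\delta$, the proof is complete.\qed

\subsection{Proof of the upper bound in Theorem \ref{thm:info}}
Using (\ref{eq:dec}), define
$$
S_B=\sigma^{-1}\sum_{i\in B}H_q(X_i)e_{i,0}.
$$
Since $\E(e_{\cdot,0}\mid Z)=\sigma\Sigma_0^{-1}\ve$, we have $S=\E(\sum_BS_B\mid Z)$. In particular $I_{n,\ell}(q)\le nq!/\sigma^2$ always. It remains to treat $\gamma<1$ and large $\ell$.

Fix $\kappa\in(0,\alpha_*)$ such that no multi-index satisfies $1<\omega(a)<1+\kappa$, and put $\eta=\min(\kappa/4,\sigma^2/2)$. Split each block into $K$ intervals $J$ whose lengths differ by at most one, and apply Lemma \ref{lem:dec} to these intervals. The constant $K$ is chosen in Lemma \ref{lem:field}.

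Given $u^0$, the blocks are independent and the variables $S_B$ are centered. By Jensen's inequality,
$$
I_{n,\ell}(q)\le\sum_B\big\|\E(S_B\mid\cM_B,u^0)\big\|_2^2 .
$$
It is therefore enough to prove that, for every block,
\begin{equation}\label{eq:goal}
\ell^{-\gamma/2}\big\|\E(S_B\mid\cM_B,u^0)\big\|_2\le C .
\end{equation}

Fix $B$. In the rest of this subsection $i$ runs over $B$, $\beta=(\beta_{J,j})_{J\subset B}$, and $\nabla$ is the gradient in $\beta$. For a vector field $v=v(u^0,\beta)\in\R^{K(d+1)}$ and $i\in J$, put
$$
\dot u_i=\big(c_0\ell^{-\alpha_j/2}v_{J,j}\big)_{j=0}^d,\qquad
\psi_i(z)=\sigma^{-2}(z-u_i)\cdot\big(\ell^{-\gamma/2}H_q(z)\iota_0-\dot u_i\big).
$$
Then $P_i\psi_i=0$, and
\begin{equation}\label{eq:split}
\ell^{-\gamma/2}S_B=\sigma^{-1}\sum_ie_i\cdot\dot u_i+\sum_i\psi_i(Z_i).
\end{equation}

\begin{lem}\label{lem:field}
If $K$ is a large enough constant, $v$ can be chosen so that
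\begin{itemize}
\item[{\rm (a)}] $\E|v|^{2/\eta}\le C$;
\item[{\rm (b)}] $\big\|\E\big(\sigma^{-1}\sum_ie_i\cdot\dot u_i\mid(Z_i)_{i\in B},u^0\big)\big\|_2\le C$;
\item[{\rm (c)}] $\int(\sum_i\psi_ip_i)^2/(\ell\varphi)\le(1+|v|^2)W$, where $W\ge0$ and $\E W\le C\ell^{-\kappa}$.
\end{itemize}
\end{lem}

Let $\cR=\{z:|z|^2\le2\log\ell\}$. In what follows, the exponents $o(1)$ are deterministic and tend to zero as $\ell\to\infty$.

\begin{lem}\label{lem:cloud}
With probability $1-O(\ell^{-2})$ we have $\max_i|u_i|\le\log\ell$, and there is a set $\cC\subset B$, determined by $u$, such that
\begin{itemize}
\item[{\rm (a)}] $|B\setminus\cC|\le\ell^{\eta+o(1)}$;
\item[{\rm (b)}] $D/\delta\le\ell^{o(1)}$ for the family $(p_i)_{i\in\cC}$;
\item[{\rm (c)}] $\sum_{i\in\cC}p_i\ge\ell^{1-o(1)}\varphi$ on $\cR$.
\end{itemize}
\end{lem}

We first deduce (\ref{eq:goal}) from the two lemmas. By (\ref{eq:split}), Lemma \ref{lem:field}(b) and Jensen's inequality, it suffices to show that $\E V\le C$, where
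$$
V=\E\Big[\E\Big(\sum_i\psi_i(Z_i)\,\Big|\,\cM_B,u^0,\beta\Big)^2\,\Big|\,u^0,\beta\Big].
$$
Let $\Omega$ be the intersection of the event in Lemma \ref{lem:cloud} with $\{|v|\le\ell^\eta\}$. By Lemma \ref{lem:field}(a), $P(\Omega^c)\le C\ell^{-2}$ and $\E\psi_i(Z_i)^4\le C$. Since $V\le\sum_iP_i\psi_i^2$, we get
$$
\E[V1_{\Omega^c}]\le C\ell P(\Omega^c)^{1/2}\le C .
$$

Now fix $(u^0,\beta)$ in $\Omega$ and put $b=\ell^{\eta-\kappa/2}$. Recall that $\kappa<\alpha_*<\gamma$. Hence, for large $\ell$, we have $P_i\psi_i^2\le b^2$, and $|\psi_i(z)|\le b/2$ whenever $|z-u_i|\le\log\ell$. Let $\tilde\psi_i$ be $\psi_i1\{|z-u_i|\le\log\ell\}$ minus its $P_i$-mean. Then
$$
\|\tilde\psi_i\|_\infty\le b,\qquad P_i(\psi_i-\tilde\psi_i)^2\le\ell^{-10}.
$$
Revealing the variables $Z_i$, $i\notin\cC$, can only increase $V$. We then apply Proposition \ref{prop:perm} to $(\tilde\psi_i)_{i\in\cC}$. With $\Delta=\sum_{i\in\cC}\tilde\psi_ip_i$ and $p=\sum_{i\in\cC}p_i$, parts (a) and (b) of Lemma \ref{lem:cloud} give
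\begin{equation}\label{eq:V}
V\le\ell^{o(1)}\Big(b^2\ell^\eta+\int\frac{\Delta^2}{p}\Big).
\end{equation}

Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1=1_{\cR}\sum_{i\in B}\psi_ip_i$. At each point either $|\Delta|\le2|\Delta_1|$ or $|\Delta|\le2|\Delta_2|$. Since also $|\Delta|\le bp$,
$$
\Delta^2/p\le4\Delta_1^2/p+2b|\Delta_2| .
$$
By part (c) of both lemmas, $\int\Delta_1^2/p\le\ell^{2\eta+o(1)}W$. Moreover,
$$
\int|\Delta_2|\le b\sum_iP_i(\cR^c)+b\,|B\setminus\cC|+\ell^{-4},
$$
and $\E\sum_iP_i(\cR^c)=\ell P(|Z_1|^2>2\log\ell)\le\ell^{o(1)}$. Substituting into (\ref{eq:V}), we obtain
$$
\E[V1_\Omega]\le\ell^{3\eta-\kappa+o(1)}\to0 .
$$
This proves (\ref{eq:goal}).\qed

\subsubsection{Proof of Lemma \ref{lem:field}}
{\it Moment bounds.} For a multi-index $a$ define
$$
T_{J,a}=\frac1\ell\sum_{i\in J}P_iH_a,\qquad T_a=\sum_{J\subset B}T_{J,a},\qquad y_a=\frac{\ell^{-\gamma/2}}\ell\sum_iP_i\Big(H_q\frac{\partial H_a}{\partial z_0}\Big).
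$$
As $H_q$ does not depend on $z_0$, Gaussian integration by parts under $P_i$ gives
\begin{equation}\label{eq:coef}
\frac1\ell\sum_iP_i(\psi_iH_a)=y_a-v\cdot\nabla T_a .
\end{equation}
The function $P_iH_a$ is the monic Hermite polynomial in $u_i$ for variance $\vartheta$. Therefore
$$
\E[P_iH_a\,P_{i'}H_a]=a!\prod_j\tilde\rho_j(i-i')^{a_j}.
$$
Let $0\le t<1$ and $\omega(a)\ge t$. There is $a'\le a$ with $\omega(a')\ge t$ and $|a'|\le1+1/\alpha_*$. We use the second bound in (\ref{eq:cov}) for the factors counted by $a'$, and the first bound for the others. This yields
\begin{equation}\label{eq:T}
\E T_{J,a}^2\le C_t\,a!\,\vartheta^{|a|}\ell^{-t}.
\end{equation}

The derivative and product formulas for Hermite polynomials give
\begin{align*}
\frac{\partial T_a}{\partial\beta_{J,j}}&=c_0\ell^{-\alpha_j/2}a_jT_{J,a-\iota_j},\\
y_a&=\ell^{-\gamma/2}a_0\sum_{r\le q\wedge a}r!\binom qr\binom ar T_{a-\iota_0+q-2r}.
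\end{align*}
The right sides are zero if $a_j=0$ or $a_0=0$, respectively. Note that $\omega(a-\iota_0+q-2r)\ge\omega(a)-\gamma$. Put $\bar\omega(a)=\min\{\omega(a),1+\kappa\}$. We apply (\ref{eq:T}) with $t=\bar\omega(a)-\alpha_j$ in the first formula and with $t=(\bar\omega(a)-\gamma)_+$ in the second. These numbers are smaller than $1$ and take finitely many values. Hence, for all $a\neq0$,
\begin{equation}\label{eq:moments}
\E\big[y_a^2+|\nabla T_a|^2\big]\le C|a|^C\,a!\,\vartheta^{|a|}\,\ell^{-\bar\omega(a)}.
\end{equation}

{\it Choice of $v$.} Let $\cA=\{a\neq0:\omega(a)\le1\}$, which is a finite set. Let $G$ be the matrix with rows $\ell^{\omega(a)/2}\nabla T_a$, and $\tilde y$ the vector with entries $\ell^{\omega(a)/2}y_a$, for $a\in\cA$. By (\ref{eq:moments}) and (G1), the entries of $G$ and $\tilde y$, and their derivatives in $\beta$, are bounded in every $L^r$, $r<\infty$. We claim that, for a suitable $K$,
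\begin{equation}\label{eq:det}
\E\det(GG^\top)^{-4/\eta}\le C .
\end{equation}

Given $u^0$, the entry of $G$ in row $a$ and column $(J,j)$ is a polynomial in $\beta_J\in\R^{d+1}$ of degree at most $|a|-1$. Its part of degree $|a|-1$ is
\begin{equation}\label{eq:top}
\frac{|J|}\ell\,c_0^{|a|}\,\frac{\partial\beta_J^a}{\partial\beta_{J,j}},
\end{equation}
which does not involve $u^0$. A polynomial with no constant term and zero gradient vanishes. Therefore the vectors $(\partial_jx^a)_{a\in\cA}$, with $x\in\R^{d+1}$ and $0\le j\le d$, span $\R^{\cA}$. It follows that there are $j_1,\ldots,j_{|\cA|}$ for which $\det(\partial_{j_k}x_k^a)_{a,k}$ is a nonzero polynomial in $x_1,\ldots,x_{|\cA|}$. It is homogeneous of degree $k_0=\sum_{a\in\cA}(|a|-1)$, and $k_0\ge1$ because $q+\iota_0\in\cA$.

Take $K=R|\cA|$, and arrange the intervals $J\subset B$ in $R$ groups of size $|\cA|$. With a group $J_1,\ldots,J_{|\cA|}$ associate the minor of $G$ formed by the columns $(J_k,j_k)$. Given $u^0$, these $R$ minors are independent polynomials of degree $k_0$. By (\ref{eq:top}), each has a coefficient of top degree with modulus at least $c$, whatever the value of $u^0$. Its conditional $L^2$ norm is therefore at least $c$. By the Cauchy--Binet formula, $\det(GG^\top)$ is at least the square of each minor. Now (G2) gives
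$$
P\big(\det(GG^\top)\le x\mid u^0\big)\le Cx^{R/(2k_0)} .
$$
This proves (\ref{eq:det}) if $R>8k_0/\eta$.

As in the integration by parts of Malliavin calculus, we put
$$
v=G^\top(GG^\top)^{-1}\tilde y .
$$
The entries of $v$ and $\nabla v$ are polynomials with bounded moments, divided by $\det(GG^\top)$ or by its square. Hence (\ref{eq:det}) and the Cauchy--Schwarz inequality give (a), as well as $\E|\nabla v|^2\le C$.\\

{\it Proof of {\rm (b)}.} Let $F$ be a smooth, compactly supported function of $(Z_i)_{i\in B}$. We integrate by parts first in $e$ and then in $\beta$:
$$
\E\Big[F\sigma^{-1}\sum_ie_i\cdot\dot u_i\,\Big|\,u^0\Big]=\E[v\cdot\nabla F\mid u^0]=\E\big[F\,(\beta\cdot v-{\rm div}\,v)\mid u^0\big].
$$
To justify the second step, replace the denominator $\det(GG^\top)$ of $v$ by $\det(GG^\top)+x$ and let $x\downarrow0$, using dominated convergence. Since $\|\beta\cdot v-{\rm div}\,v\|_2\le C$, (b) follows.\\

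{\it Proof of {\rm (c)}.} By the choice of $v$, the right side of (\ref{eq:coef}) vanishes whenever $\omega(a)\le1$. The function $\sum_i\psi_ip_i/\varphi$ belongs to $L^2(\varphi)$, since $\sigma<1$. Parseval's identity for the Hermite polynomials gives
$$
\int\frac{(\sum_i\psi_ip_i)^2}{\ell\varphi}=\ell\sum_{\omega(a)>1}\frac{(y_a-v\cdot\nabla T_a)^2}{a!}\le(1+|v|^2)W,
$$
where $W=\ell\sum_{\omega(a)>1}(y_a^2+|\nabla T_a|^2)/a!$. In this sum $\bar\omega(a)=1+\kappa$, so (\ref{eq:moments}) yields $\E W\le C\ell^{-\kappa}$.\qed

\subsubsection{Proof of Lemma \ref{lem:cloud}}
The bound on $\max_i|u_i|$ is a union bound. Let $\nu=N(0,\vartheta\,{\rm Id})$. For $A\subset\R^{d+1}$, let $N(A)$ be the number of $i\in B$ with $u_i\in A$, and let $A^+$ be the $1/4$-neighbourhood of $A$. We first show that, if $\ell\nu(A)\ge\ell^{\eta/2}$, then
\begin{equation}\label{eq:count}
N(A^+)\ge\tfrac12\ell\nu(A),\qquad N(A)\le2\ell\nu(A^+)
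\end{equation}
except with probability at most $C\exp(-\ell^c)$.

Let $g(x)=\ell^{-4\,{\rm dist}(x,A)}$, so that $1_A\le g\le1_{A^+}+1/\ell$. Put $L=\ell\int g\,d\nu\ge\ell^{\eta/2}$ and $F=\log(L+\sum_ig(u_i))$. The gradient of $F$ in $u_i$ has norm at most $4w_i\log\ell$, where $w_i=g(u_i)e^{-F}$. We have $w_i\le1/L$ and $\sum_iw_i\le1$. Treating the lags below and above $L$ separately, we get
$$
\sum_{i,i'}w_iw_{i'}(1+|i-i'|)^{-\alpha_*}\le CL^{-\alpha_*}.
$$
By (\ref{eq:cov}), $F$ is thus a $\Lambda$-Lipschitz function of a standard normal vector, with $\Lambda^2\le C\ell^{-\eta\alpha_*/2}\log^2\ell$. Since $\E e^F=2L$, (G3) and Jensen's inequality show that $|\E F-\log(2L)|\le\Lambda^2/2$. By (G3) again, $|F-\log(2L)|\le1/10$ except with probability $C\exp(-\ell^c)$. On this event $0.8L\le\sum_ig(u_i)\le1.3L$, which implies (\ref{eq:count}) for large $\ell$.\\

For $k\in\mathbb Z^{d+1}$ let $A_k=k+[-\frac12,\frac12)^{d+1}$. Call this cell {\it central} if $|k|^2\le2\vartheta(1-\eta)\log\ell$. There are $\ell^{o(1)}$ central cells. Let $\cC$ be the set of $i$ for which $u_i$ lies in one of them.

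The union of the other cells and its $1/4$-neighbourhood both have $\nu$-measure $\ell^{-1+\eta+o(1)}$. Hence (\ref{eq:count}) gives (a). Next, apply (\ref{eq:count}) to each central cell and to the concentric cube of side $1/4$. With the required probability, uniformly over the central cells,
\begin{equation}\label{eq:cells}
N(A_k)=\ell^{1+o(1)}e^{-|k|^2/(2\vartheta)} .
\end{equation}

Let $z\in\cR$. Since $\vartheta<1-\eta$, the point $\vartheta z$ lies in a central cell when $\ell$ is large. By (\ref{eq:cells}), that cell alone contributes at least
$$
\ell^{1-o(1)}\exp\Big(-\frac{\vartheta|z|^2}2-\frac{(1-\vartheta)^2|z|^2}{2\sigma^2}\Big)=\ell^{1-o(1)}e^{-|z|^2/2}
$$
to $\sum_{i\in\cC}p_i(z)$. This proves (c).\\

For (b), note that $D\le\int\max_{i\in\cC}p_i\le C(\log\ell)^{(d+1)/2}$. To bound $\delta$, take a square integrable function $g$, and put $V_i=\Var_{P_i}g$ and $\bar V=\sum_{i\in\cC}V_i$. If $u_i$ and $u_{i'}$ lie in the same or in adjacent cells, then $\int p_i\wedge p_{i'}\ge c$. Hence
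\begin{equation}\label{eq:adj}
(P_ig-P_{i'}g)^2\le C(V_i+V_{i'}).
\end{equation}
In each central cell choose an index $i(k)$ with $V_{i(k)}\le\bar V/N(A_k)$. Join $k$ to $0$ by a lattice path of length $O(\sqrt{\log\ell})$ along which the norm decreases. By (\ref{eq:cells}), every cell on this path contains at least $\ell^{-o(1)}N(A_k)$ points. Applying (\ref{eq:adj}) along the path, we find that for $u_i\in A_k$,
$$
(P_ig-P_{i(0)}g)^2\le\ell^{o(1)}\big(V_i+\bar V/N(A_k)\big).
$$
Now sum over $i\in\cC$. With $T$ uniform on $\cC$, the result is
$$
\Var\,\E(g(Z_T)\mid T)\le\ell^{o(1)}\,\E\,\Var(g(Z_T)\mid T).
$$
By the decomposition of variance, $1-(1-\delta)^2\ge\ell^{-o(1)}$. This proves (b).\qed

\subsection{Proof of the lower bound in Theorem \ref{thm:info}}
The next lemma describes the effect of centering within blocks.

\begin{lem}\label{lem:block}
Assume {\rm (E1)}, and let $A\ge0$ and $0<t<1$. Let $w_1,\ldots,w_n$ be random vectors, independent of the errors, whose sum over each block is zero. Suppose that
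$$
\E\Big|\sum_{i\in J}w_i\Big|^2\le C\big(A|J|+|J|^{2-t}\big)
$$
for every interval $J$ contained in a block. Then
$$
\E\Big|\sum_{i=1}^nw_i\ve_i\Big|^2\le Cn\Big(A+\sum_{k\ge0:\ 2^k\le\ell}2^{k(1-\alpha-t)}\Big).
$$
\end{lem}

\begin{proof}
Let $L$ run over $1,2,4,\ldots$. Keeping only the term with $\pi/2<L|\lambda|\le\pi$, we see that
$$
f_0(\lambda)\le C\sum_LL^{-1-\alpha}\Big|\sum_{k=1}^Le^{{\rm i}k\lambda}\Big|^2 .
$$
Extend $w_i$ by zero. By Parseval's identity,
$$
\E\Big|\sum_iw_i\ve_i\Big|^2\le C\sum_LL^{-1-\alpha}\sum_{k\in\mathbb Z}\E|w_{k+1}+\cdots+w_{k+L}|^2 .
$$
Complete blocks contribute nothing to a moving sum. Thus at most $2n$ moving sums of length $L$ are nonzero, and each is a sum over at most two intervals within blocks, of length at most $L\wedge\ell$. The right side is therefore at most
$$
Cn\sum_LL^{-1-\alpha}\big\{A(L\wedge\ell)+(L\wedge\ell)^{2-t}\big\},
$$
and the claim follows.
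\end{proof}

We may assume that $\ell\ge2$, since dropping an observation or merging blocks cannot increase the information. For $i\in B$ put
$$
w_i=H_q(X_i)-\frac1\ell\sum_{i'\in B}H_q(X_{i'}).
$$
The variable $U=\sum_{i=1}^nw_i\ve_i$ is $\cM$-measurable, so $I_{n,\ell}(q)\ge(\E[US])^2/\E U^2$. By (\ref{eq:cov}), the correlation of $H_q(X_i)$ and $H_q(X_{i'})$ is at most $\vartheta$ for $i\neq i'$. Hence
$$
\E[US]=\E\sum_{i=1}^nw_iH_q(X_i)=\frac1\ell\sum_B\ \sum_{i,i'\in B,\ i<i'}\E\big(H_q(X_i)-H_q(X_{i'})\big)^2\ge cn .
$$
By (\ref{eq:lrd}), Lemma \ref{lem:block} applies with $A=0$ and any $t\in(0,1)$ such that $t\le\omega(q)$. If $\gamma<1$, take $t=\omega(q)$ to get $\E U^2\le Cn\ell^{1-\gamma}$. If $\gamma=1$, the same choice gives $\E U^2\le Cn\log(2\ell)$. If $\gamma>1$, take $t>1-\alpha$ to get $\E U^2\le Cn$.\qed

\subsection{Proof of Proposition \ref{prop:choice} and Theorem \ref{thm:mse}}
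\begin{proof}[Proof of Proposition \ref{prop:choice}]
After averaging over any randomization, $\chi$ is $\cM$-measurable with values in $[0,1]$. Take $q$ such that $H_q(x)=x_j$. Then
$$
\Big|\frac d{d\theta}\E_{m_\theta}\chi\Big|=|\E_{m_\theta}[\chi S]|\le I_{n,\ell}(q)^{1/2}\le C/\theta_{n,\ell}
$$
by Theorem \ref{thm:info}. This proves the first statement. For small $c$ it shows that the two error probabilities add up to at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mse}{\rm (b)}]
Suppose that $\alpha+\alpha_X<1$. The functions $m_{\pm\theta}$ of Proposition \ref{prop:choice} belong to $\mathcal H(s,M)$ for large $n$, and $\|m_\theta-m_{-\theta}\|_*^2=\theta^2/3$. Apply the proposition to the rule that selects the function closer to $\hat m$. It follows that the maximal risk is at least $c\,\theta_{n,\ell}^2$, which is the second term of $r_{n,\ell}$. If $\alpha+\alpha_X\ge1$, that term is at most $1/n$ and can be ignored.

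The first term is classical. Reveal the order of the data and the variables $u_{i,0}$ in (\ref{eq:dec}). What remains is a regression with i.i.d.\ $N(0,\sigma^2)$ errors. On each of the $k^d$ cubes of Section \ref{sec:assumptions}, place a smooth bump with integral zero, height $ck^{-s}$ and an arbitrary sign. For small $c$ the resulting functions lie in $\mathcal H(s,M)$. Changing one sign costs Kullback--Leibler divergence at most $Cnk^{-2s-d}\le C$, a bound which involves only the marginal law of the predictors. Assouad's lemma \cite[Theorem 2.12]{Tsy}, applied to $\hat m-\int_Q\hat m$, gives the lower bound $ck^{-2s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mse}{\rm (a)}]
We may assume that $\ell\ge2$. Let $N=\dim\cS\asymp k^d$, and let $\Phi:\R^d\to\R^N$ list an orthonormal basis of $\cS$. Then $\sup|\Phi|^2\le CN$. By Taylor's formula, there are $g_m\in\cS$ and $b_m\in\R$ with $\sup_Q|m-b_m-g_m|\le Ck^{-s}$ and $\|g_m\|\le C$.\\

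{\it The design.} We show that, for some $c_1>0$, the event
$$
\Omega=\big\{|g(X)|_n^2\ge c_1\|g\|^2\ \text{ for all }g\in\cS\big\}
$$
has probability at least $1-C\exp(-n^c)$. Write $X_i=u_i+\sigma e_i$ as in Lemma \ref{lem:dec}, now in $\R^d$. The covariance matrix of $(u_i)_{i\le n}$ has norm at most $Cn^{1-\alpha_X}$. By (G3), $\sum_i|u_i|^2\le4dn$ except with probability $\exp(-cn^{\alpha_X})$. Fix such a $u$. At most $n/6$ indices then have $|u_i|^2>24d$.

The complete graph on a block contains $\ell-1$ disjoint matchings, each with $\lfloor\ell/2\rfloor$ edges. Combining the blocks gives $\ell-1$ disjoint matchings with at least $n/3$ edges each. In each of them, at least $n/6$ edges $\{i,i'\}$ satisfy $|u_i|^2\vee|u_{i'}|^2\le24d$. For such an edge the conditional density of $(X_i,X_{i'})$ is bounded below on $Q\times Q$. Hence, for $g\in\cS$,
$$
\E\big[1_Q(X_i)1_Q(X_{i'})(g(X_i)-g(X_{i'}))^2\mid u\big]\ge c\|g\|^2 .
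$$
The edges of one matching are independent given $u$. We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tro}: if independent positive semidefinite $N\times N$ matrices have norms at most $L$, and their expected sum is at least $\mu\,{\rm Id}$, then their sum is at least $\frac\mu2\,{\rm Id}$ except with probability $Ne^{-\mu/(8L)}$. Here $\mu=cn$ and $L=CN$. A union bound over the matchings proves the claim.\\

{\it The noise.} For $i\in B$ put
$$
w_i=\frac1\ell\sum_{i'\in B}1_Q(X_i)1_Q(X_{i'})\big(\Phi(X_i)-\Phi(X_{i'})\big).
$$
These vectors sum to zero over each block. On $\Omega$, the normal equations give
\begin{equation}\label{eq:ls}
\|\hat g-g_m\|^2\le Ck^{-2s}+\frac C{n^2}\Big|\sum_{i=1}^nw_i\ve_i\Big|^2 .
\end{equation}

Let $\Phi_J=\sum_{i\in J}\Phi(X_i)$. For an interval $J\subset B$ we have
$$
\Big|\sum_{i\in J}w_i\Big|\le|\Phi_J|+\frac{|J|}\ell|\Phi_B| .
$$
Now $\E\Phi(X_1)=0$, and $|\E[\Phi(X_1)H_a(X_1)]|^2\le a!$ by Bessel's inequality. For $i\neq i'$, the Hermite expansion and (\ref{eq:cov}) give
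$$
|\E[\Phi(X_i)\cdot\Phi(X_{i'})]|\le\sum_{a\in\mathbb N_0^d\setminus\{0\}}\ \prod_{j=1}^d|\rho_j(i-i')|^{a_j}\le C|i-i'|^{-\alpha_X}.
$$
Consequently $\E|\Phi_J|^2\le N|J|+C|J|^{2-\alpha_X}$, and Lemma \ref{lem:block} applies with $A=N$ and $t=\alpha_X$. The sum in its conclusion is $O(\ell^{1-\alpha-\alpha_X})$ if $\alpha+\alpha_X<1$. Otherwise it is $O(\log n)=O(N)$. Hence the right side of (\ref{eq:ls}) has expectation at most $Cr_{n,\ell}$.

For large $n$, the projection that defines $\hat m_\ell$ does not increase the distance to $g_m$. It also bounds the loss by $Cn^2$, so the contribution of $\Omega^c$ is negligible. Finally,
$$
\|\hat m_\ell-m\|_*\le C\|\hat m_\ell-g_m\|+Ck^{-s},
$$
which completes the proof.
\end{proof}

\end{document}
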